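\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\tp}{{\mathsf T}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\mA}{\mathbf A}\newcommand{\mB}{\mathbf B}\newcommand{\mC}{\mathbf C}
\newcommand{\mG}{\mathbf G}\newcommand{\mH}{\mathbf H}\newcommand{\mI}{\mathbf I}
\newcommand{\mL}{\mathbf L}\newcommand{\mP}{\mathbf P}\newcommand{\mQ}{\mathbf Q}
\newcommand{\mS}{\mathbf S}\newcommand{\mPhi}{\bm\Phi}
\newcommand{\vd}{\mathbf d}\newcommand{\ve}{\mathbf e}\newcommand{\vf}{\mathbf f}
\newcommand{\vq}{\mathbf q}\newcommand{\vu}{\mathbf u}\newcommand{\vx}{\mathbf x}
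\newcommand{\vy}{\mathbf y}\newcommand{\vz}{\mathbf z}
\newcommand{\vxi}{\bm\xi}\newcommand{\vla}{\bm\lambda}\newcommand{\vchi}{\bm\chi}
\newcommand{\vphi}{\bm\varphi}\newcommand{\veta}{\bm\eta}

\title{A Short Proof of the Subspace Detectability Condition\\
for Linear Time-Varying Systems with Bounded Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short and self-contained proof of a theorem of Tranninger,
Seeber, Steinberger, Horn, and P\"otzsche. The theorem concerns a linear
time-varying system with bounded coefficients in its triangular QR form. If a
leading block is uniformly completely observable and the remaining diagonal
entries have negative upper Bohl exponents, then a Riccati equation for that
block alone yields a uniformly exponentially convergent observer. The proof
rests on one energy identity, from which global existence of the Riccati
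solution, its upper and lower bounds, and the decay of the corrected modes all
follow. The same argument shows that this observer converges whenever the system
is detectable. It also recovers the local convergence theorem for the nonlinear
observer, under the original assumptions along the estimated trajectory.
\end{abstract}

\section{Introduction}

State estimation with a Kalman--Bucy filter requires the integration of a matrix
Riccati equation of the same order as the system. In large models, often only a
few modes fail to decay on their own, and it is attractive to correct only
these. For the linear time-varying system
\begin{equation}\label{eq:sys}
 \dot\vx=\mA(t)\vx,\qquad \vy=\mC(t)\vx,\qquad t\ge0,
\end{equation}
with state $\vx(t)\in\RR^n$, output $\vy(t)\in\RR^p$ and bounded $\mA$ and $\mC$,
the observer $\dot{\hat\vx}=\mA(t)\hat\vx+\mL(t)[\vy-\mC(t)\hat\vx]$ leaves an
error $\ve=\vx-\hat\vx$ with
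\begin{equation}\label{eq:err}
 \dot\ve=[\mA(t)-\mL(t)\mC(t)]\ve .
\end{equation}
Tranninger, Seeber, Steinberger, Horn, and P\"otzsche
\cite[Theorem~4.3]{TSSHP} showed that \eqref{eq:err} can be made uniformly
exponentially stable by solving a Riccati equation on a moving subspace. The
subspace has to contain all modes with a non-negative upper Bohl exponent, and
the system has to be uniformly completely observable on it. From this main result
they derived the local convergence of a nonlinear observer
\cite[Theorem~5.2]{TSSHP}. The purpose of the present work is to prove both
theorems by a simpler argument.

\subsection{Related Work and Contribution}

Restricting a filter to the unstable directions is an idea from data assimilation
\cite{TP}. Continuous-time observers of this type were designed in \cite{FZ,TSZSH}
by means of Lyapunov exponents, and systems with an exponential dichotomy were
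treated in \cite{TSSH}.

The proof in \cite{TSSHP} is brief because it combines four other theorems: the
bounds for the Riccati equation \cite{Bucy72}, the stability of the Kalman--Bucy
filter \cite{Bucy67}, the determination of the dichotomy spectrum of a triangular
system from its diagonal (see \cite[Section~3.3]{TSSHP}), and a stability theorem
for cascades \cite{Zhou}. The nonlinear part adds a converse Lyapunov theorem.
Most of the work lies in the first two results. Their usual proofs bound the
Riccati solution $\mP$ from above by comparison with a suboptimal estimator, bound
$\mP^{-1}$ by a second argument, and then use $\mP^{-1}$ in a Lyapunov function.
The explicit bounds first stated in \cite{Bucy67} turned out to be incorrect.
Corrected treatments and the history can be found in \cite{PRV} and
\cite[Sections~1, 4.1 and~4.2]{BDM}.

Here, these three arguments are replaced by one. An energy identity for the
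adjoint of the error system, together with an observability inequality, gives
\begin{equation}\label{eq:key}
 \mI+\mP(t)^2\preceq c\,\mP(t)
\end{equation}
with a constant $c>0$. This inequality contains positivity, both uniform bounds and
global existence of $\mP$. The same identity then gives the exponential estimate for
the corrected modes, and each remaining mode is a scalar equation. No
optimization problem, comparison theorem, controllability Gramian, inverse of $\mP$
or spectral theory occurs. None of the theorems listed above and no lemma of
\cite{TSSHP} is used. Beyond existence and uniqueness for differential equations,
the tools are variation of constants and the inequalities of Cauchy--Schwarz and
Gronwall. The explicit Gramian bounds of \cite{BDM} are not recovered, but the
theorem does not need them.

The contribution is this arrangement of the proof, and its ingredients have
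precedents. The Hamiltonian system attached to the Riccati equation is classical
\cite{KB}. Combining its energy identity with an observability inequality with a
source term is borrowed from the turnpike theory of time-invariant systems, see
Porretta and Zuazua \cite{PZ} and also \cite{EKPZ}. Related input/output-to-state
estimates appear in the optimization-based analysis of the discrete-time Kalman
filter in \cite{RQM}. The use of $\mP$ on the dual system in place of $\mP^{-1}$
occurs, for example, in Anderson and Moore \cite{AM}. Bounding a solution by the
integral of its square is familiar from Datko's stability criterion \cite{Datko}.
Solving a triangular system row by row and treating a small nonlinearity with
Gronwall's inequality are textbook methods.

Section~\ref{sec:prel} fixes the definitions and the coordinates.
Section~\ref{sec:lin} proves the linear theorem and shows that its observability
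assumption can be weakened to detectability. The nonlinear observer is treated in
Section~\ref{sec:nl}, and Section~\ref{sec:concl} concludes.

\emph{Notation:} Boldface letters stand for vectors and matrices, and $\|\cdot\|$
is the Euclidean or the induced norm. The symbols $\preceq$ and $\succ$ refer to the
order of symmetric matrices. The relation $a\lesssim b$ means that $a$ is at most
a positive constant times $b$. The constant may depend on the system and on the
design parameters, but never on the time instants or on the particular vector
function being estimated. Coefficients need only be measurable. Accordingly,
solutions are locally Lipschitz and satisfy their equations almost everywhere.
The observer is started at time $0$.

\section{Preliminaries}\label{sec:prel}

This section collects the notions that enter the statement of the theorem.

\subsection{Stability and Observability}

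\begin{definition}[stability and detectability]
A linear system is uniformly exponentially stable if there are $K\ge1$ and
$\gamma>0$ such that all its solutions satisfy
$\|\ve(t)\|\le Ke^{-\gamma(t-s)}\|\ve(s)\|$ for $t\ge s\ge0$. The origin of a
nonlinear system is locally uniformly exponentially stable if this estimate holds
whenever $\|\ve(s)\|<\rho$, with $\rho>0$ independent of $s$. System \eqref{eq:sys} is
detectable if some bounded $\mL$ makes \eqref{eq:err} uniformly exponentially stable.
\end{definition}

\begin{definition}[uniform complete observability]\label{def:uco}
Let $\mPhi$ be the transition matrix of $\dot\vx=\mA(t)\vx$. The pair $(\mA,\mC)$ is
uniformly completely observable if there are $\alpha_1,\alpha_2,T>0$ with
\[
 \alpha_1\mI\preceq\int_{t-T}^{t}\mPhi^\tp(s,t)\mC^\tp(s)\mC(s)\mPhi(s,t)\dd s
 \preceq\alpha_2\mI\qquad\text{for all }t\ge T.
\]
\end{definition}

\subsection{QR Decomposition and Bohl Exponents}\label{sec:qr}

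The orthogonal factor $\mQ=[\vq_1\ \cdots\ \vq_n]$ in the continuous QR
decomposition of a fundamental solution of \eqref{eq:sys} is given by
\begin{equation}\label{eq:qr}
 \dot\mQ=\mQ\mS,\qquad \mS^\tp=-\mS,\qquad s_{ij}=\vq_i^\tp\mA\vq_j\quad(i>j),
\end{equation}
where $\mQ(0)$ is any orthogonal matrix. By the choice of $\mS$, the matrix
$\mB=\mQ^\tp\mA\mQ-\mS$ is bounded and upper triangular, with diagonal entries
$b_{ii}=\vq_i^\tp\mA\vq_i$. The upper Bohl exponent of a bounded scalar function $b$ is
\[
 \beta^{\mathrm s}(b)=\limsup_{s\to\infty,\ t-s\to\infty}\frac1{t-s}\int_s^tb(r)\dd r .
\]
Let $j^\star\in\{0,\dots,n\}$ be the smallest integer such that
$\beta^{\mathrm s}(b_{ii})<0$ for all $i>j^\star$, and fix $k$ with $j^\star\le k\le n$.
Choose $\mu>0$ with $\beta^{\mathrm s}(b_{ii})<-\mu$ for all $i>k$. Then there is a
$\nu\ge0$ such that
\begin{equation}\label{eq:bohl}
 \int_s^tb_{ii}(r)\dd r\le\nu-\mu(t-s)\qquad\text{for }t\ge s\ge0,\ i>k.
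\end{equation}
Indeed, by definition there is a $\tau$ such that this holds with $\nu=0$ if $s\ge\tau$
and $t-s\ge\tau$. Every interval is shorter than $2\tau$ or has this form once its
first $\tau$ time units are removed, and $b_{ii}$ is bounded.

Finally, let $\bar\mQ=[\vq_1\ \cdots\ \vq_k]$, let $\mB_1$ be the leading $k\times k$
block of $\mB$, and put $\mC_1=\mC\bar\mQ$. The first $k$ columns of
$\dot\mQ=\mA\mQ-\mQ\mB$ read
\begin{equation}\label{eq:redqr}
 \dot{\bar\mQ}=\mA\bar\mQ-\bar\mQ\mB_1 .
\end{equation}
This is the reduced QR equation. It is closed, since $\mB_1$ depends only on $\mA$ and
$\bar\mQ$.

\section{Uniform Detectability in the Linear Case}\label{sec:lin}

The observer gain of \cite{TSSHP} is\footnote{In the arXiv version of \cite{TSSHP},
equation (4.6) is printed without a transpose and a factor $\mP$. The intended
equation \eqref{eq:ric} is the one used in Section~5.2 there. The index $1$ of $\mP$
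and $\mG$ is dropped here.}
\begin{subequations}\label{eq:design}
\begin{align}
 \mL&=\bar\mQ\mP\mC_1^\tp,\label{eq:gain}\\
 \dot\mP&=\mB_1\mP+\mP\mB_1^\tp-\mP\mC_1^\tp\mC_1\mP+\mG,\label{eq:ric}
\end{align}
where the $k\times k$ matrices $\mP(0)$ and $\mG(t)$ are arbitrary subject to
\begin{equation}\label{eq:weights}
 \mP(0)\succ0,\qquad g_1\mI\preceq\mG(t)\preceq g_2\mI,\qquad 0<g_1\le g_2 .
\end{equation}
\end{subequations}
For $k=0$, the gain is zero and all statements about $\mP$ are void. Observability is
used only through the following estimate.

\begin{lemma}[observability inequality]\label{le:obs}
Let $(\mB_1,\mC_1)$ be uniformly completely observable. Then, for all $t\ge0$ and all
locally Lipschitz $\vxi:[0,t]\to\RR^k$,
\begin{equation}\label{eq:obs}
 \|\vxi(t)\|^2\lesssim\|\vxi(0)\|^2+\int_0^t\bigl(\|\mC_1\vxi\|^2+\|\vd\|^2\bigr)\dd r,
 \qquad\text{where }\vd=\dot\vxi-\mB_1\vxi .
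\end{equation}
\end{lemma}

\begin{proof}
Let $\mPhi_1$ be the transition matrix of $\mB_1$ and $\vphi(s)=\mPhi_1(s,t)\vxi(t)$.
Since $\mB_1$ is bounded, $\|\mPhi_1(s,r)\|\lesssim1$ for $|s-r|\le T$. Variation of
constants and the Cauchy--Schwarz inequality give
\[
 \|\vphi(s)-\vxi(s)\|^2=\Bigl\|\int_s^t\mPhi_1(s,r)\vd(r)\dd r\Bigr\|^2
 \lesssim\int_0^t\|\vd\|^2\dd r\qquad\text{for }\max(0,t-T)\le s\le t .
\]
If $t\ge T$, then $\alpha_1\|\vxi(t)\|^2\le\int_{t-T}^t\|\mC_1\vphi\|^2\dd s$ by
Definition~\ref{def:uco}. If $t<T$, then $\|\vxi(t)\|^2\lesssim\|\vphi(0)\|^2$.
Writing $\vphi=\vxi+(\vphi-\vxi)$ gives \eqref{eq:obs} in both cases.
\end{proof}

The case $k=j^\star$ of the next statement is \cite[Theorem~4.3]{TSSHP}.

\begin{theorem}[uniform detectability]\label{thm:main}
Let $\mA$ and $\mC$ be bounded, let $j^\star\le k\le n$, and let $(\mB_1,\mC_1)$ be
uniformly completely observable. Then, under \eqref{eq:weights}, the solution of
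\eqref{eq:ric} exists for all $t\ge0$, and for some $c\ge1$,
\begin{equation}\label{eq:bounds}
 c^{-1}\mI\preceq\mP(t)\preceq c\,\mI\qquad\text{for all }t\ge0.
\end{equation}
The gain \eqref{eq:gain} is bounded and makes \eqref{eq:err} uniformly exponentially
stable. In particular, \eqref{eq:sys} is detectable.
\end{theorem}

\begin{proof}
Consider $\mP$ on its maximal interval of existence, where it is symmetric by
uniqueness. For any solution of the linear equation
\begin{equation}\label{eq:adj}
 \dot\vla=-(\mB_1-\mP\mC_1^\tp\mC_1)^\tp\vla,
\end{equation}
put $\vxi=\mP\vla$ and $E=\vla^\tp\mP\vla=\vla^\tp\vxi$. By \eqref{eq:ric} and the
product rule,
\begin{equation}\label{eq:ham}
 \dot\vla=-\mB_1^\tp\vla+\mC_1^\tp\mC_1\vxi,\qquad
 \dot\vxi=\mB_1\vxi+\mG\vla,\qquad
 \dot E=\|\mC_1\vxi\|^2+\vla^\tp\mG\vla .
\end{equation}

\emph{Step 1: bounds.} The three equations in \eqref{eq:ham} imply
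\begin{equation}\label{eq:chain}
 \|\vla(t)\|^2+\|\vxi(t)\|^2\lesssim
 \|\vla(0)\|^2+\int_0^t\bigl(\|\mC_1\vxi\|^2+\|\vla\|^2\bigr)\dd r\lesssim E(t).
\end{equation}
The first one gives
$\frac{\mathrm d}{\mathrm dt}\|\vla\|^2\lesssim\|\mC_1\vxi\|^2+\|\vla\|^2$, and
integration bounds $\vla(t)$. The second one bounds $\vxi(t)$ through \eqref{eq:obs},
with $\vd=\mG\vla$ and $\vxi(0)=\mP(0)\vla(0)$. Integrating the third one and using
\eqref{eq:weights} gives the right inequality.

Now choose $\vla(t)$ as a unit eigenvector of $\mP(t)$ with eigenvalue $\sigma$. Then
\eqref{eq:chain} reads $1+\sigma^2\le c\,\sigma$ with $c>0$ independent of $t$, which is
\eqref{eq:key}. Hence $c^{-1}\le\sigma\le c$. Thus $\mP$ cannot escape in finite time,
\eqref{eq:bounds} holds, and $\mL$ is bounded.

\emph{Step 2: decay.} Let $\ve$ solve \eqref{eq:err}. Then $\vz=\mQ^\tp\ve$ has the
same norm and solves $\dot\vz=\mH\vz$ with the bounded matrix
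\[
 \mH=(h_{ij})=\mB-\begin{bmatrix}\mP\mC_1^\tp\mC\mQ\\ \mathbf 0\end{bmatrix}.
\]
Its leading $k\times k$ block is $\mB_1-\mP\mC_1^\tp\mC_1$, and its last $n-k$ rows
are those of the upper triangular matrix $\mB$. Choose $\gamma$ with $0<\gamma<\mu$ and
$\gamma\le g_1/(2c)$. Fix $t$, and let $\vchi$ solve $\dot\vchi=-\mH^\tp\vchi$ with
$\vchi(t)=\vz(t)$. The claim is that
\begin{equation}\label{eq:claim}
 |\chi_i(s)|\lesssim e^{-\gamma(t-s)}\|\vz(t)\|\qquad\text{for }0\le s\le t,\ i=1,\dots,n.
\end{equation}

The vector $\vla=(\chi_1,\dots,\chi_k)^\tp$ solves \eqref{eq:adj}. By \eqref{eq:ham} and
\eqref{eq:bounds}, $\dot E\ge g_1\|\vla\|^2\ge2\gamma E$, so that
\[
 \|\vla(s)\|^2\le cE(s)\le ce^{-2\gamma(t-s)}E(t)\le c^2e^{-2\gamma(t-s)}\|\vz(t)\|^2 .
\]
This is \eqref{eq:claim} for $i\le k$. For $i>k$, one has the scalar equation
$\dot\chi_i=-b_{ii}\chi_i-\sum_{j<i}h_{ji}\chi_j$. If \eqref{eq:claim} holds for all
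$j<i$, then variation of constants, \eqref{eq:bohl} and $\gamma<\mu$ give
\[
 |\chi_i(s)|\lesssim\Bigl(e^{-\mu(t-s)}+\int_s^te^{-\mu(r-s)}e^{-\gamma(t-r)}\dd r\Bigr)\|\vz(t)\|
 \le\Bigl(1+\frac1{\mu-\gamma}\Bigr)e^{-\gamma(t-s)}\|\vz(t)\| .
\]
So \eqref{eq:claim} follows by induction. Since $\vchi^\tp\vz$ is constant,
\[
 \|\vz(t)\|^2=\vchi^\tp(s)\vz(s)\lesssim e^{-\gamma(t-s)}\|\vz(t)\|\,\|\vz(s)\|,
\]
and therefore $\|\ve(t)\|\lesssim e^{-\gamma(t-s)}\|\ve(s)\|$.
\end{proof}

\begin{remark}\label{rem:use}
Step 2 does not use observability. It applies to every symmetric solution of
\eqref{eq:ric} that satisfies \eqref{eq:bounds}. The estimate of $\vla(t)$ in
\eqref{eq:chain} does not use observability either. Hence \eqref{eq:weights} and the
boundedness of $\mA$ and $\mC$ alone give a uniform positive lower bound for $\mP$.
\end{remark}

As pointed out in \cite{TSSHP}, uniform complete observability of $(\mB_1,\mC_1)$ is
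not necessary for detectability. Inequality \eqref{eq:obs}, in contrast, is. This
gives a reduced-order counterpart of the known link between detectability and the
full-order Riccati equation \cite{RPK}.

\begin{corollary}[characterization of detectability]\label{cor:iff}
Let $\mA$ and $\mC$ be bounded, let $j^\star\le k\le n$, and assume \eqref{eq:weights}.
Then the following are equivalent:
\begin{enumerate}[label=(\roman*),nosep]
\item system \eqref{eq:sys} is detectable;
\item inequality \eqref{eq:obs} holds for all $t\ge0$ and all locally Lipschitz $\vxi$;
\item the solution of \eqref{eq:ric} is global and satisfies \eqref{eq:bounds} for some
$c$, and the gain \eqref{eq:gain} makes \eqref{eq:err} uniformly exponentially stable.
\end{enumerate}
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:main} shows that (ii) implies (iii), and (iii) implies (i)
by definition. Assume (i), with a bounded gain $\mL_0$ and a decay rate $\gamma_0>0$.
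Given $\vxi$, put $\vx=\bar\mQ\vxi$. By \eqref{eq:redqr},
\[
 \dot\vx=\mA\vx+\bar\mQ\vd=(\mA-\mL_0\mC)\vx+\mL_0\mC_1\vxi+\bar\mQ\vd .
\]
As $\|\vx\|=\|\vxi\|$, variation of constants gives
\[
 \|\vxi(t)\|\lesssim\|\vxi(0)\|+\int_0^te^{-\gamma_0(t-r)}\bigl(\|\mC_1\vxi\|+\|\vd\|\bigr)\dd r,
\]
and (ii) follows from the Cauchy--Schwarz inequality.
\end{proof}

\section{The Nonlinear Observer}\label{sec:nl}

This section deals with the system $\dot\vx=\vf(\vx,\vu)$, $\vy=\mC(t)\vx$, where $\vu$
is a known input, $\mC$ is bounded, and $\vf$ is locally Lipschitz and differentiable in
$\vx$.

\subsection{Extended Subspace Observer}

The observer proposed in \cite{TSSHP} is
\begin{equation}\label{eq:eso}
 \dot{\hat\vx}=\vf(\hat\vx,\vu)+\mL(t)[\vy-\mC(t)\hat\vx],\qquad
 \mA(t)=\frac{\partial\vf}{\partial\vx}(\hat\vx(t),\vu(t)),
\end{equation}
with $\mL$ computed from this $\mA$ by \eqref{eq:redqr} and \eqref{eq:design}. As in
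\cite{TSSHP}, the analysis is carried out along an observer trajectory defined for all
$t\ge0$, and $j^\star$ is the index of Section~\ref{sec:qr} for the resulting $\mA$. The
error $\ve=\vx-\hat\vx$ is then a solution of
\begin{equation}\label{eq:nlerr}
 \dot\ve=[\mA(t)-\mL(t)\mC(t)]\ve+\veta(t,\ve),
\end{equation}
where $\veta(t,\ve)=\vf(\hat\vx(t)+\ve,\vu(t))-\vf(\hat\vx(t),\vu(t))-\mA(t)\ve$.

\subsection{Local Convergence}

The assumptions of \cite{TSSHP} are needed only along the trajectory under consideration:
\begin{enumerate}[label=(a\arabic*),nosep]
\item $\mA$ is bounded;
\item $p_1\mI\preceq\mP(t)\preceq p_2\mI$ for all $t\ge0$, with $p_1,p_2>0$;
\item $\|\veta(t,\ve)\|\le\kappa\|\ve\|^2$ for all $t\ge0$ and $\|\ve\|\le\varepsilon$,
with $\kappa,\varepsilon>0$.
\end{enumerate}
The following statement contains \cite[Theorem~5.2]{TSSHP}.

\begin{theorem}[extended subspace observer]\label{thm:nl}
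Let $\mC$ be bounded, let $j^\star\le k\le n$, and assume \eqref{eq:weights} and
(a1)--(a3). Then the origin of \eqref{eq:nlerr} is locally uniformly exponentially
stable. More precisely, there are $K\ge1$ and $\gamma>0$ such that, for $t\ge s\ge0$,
\begin{equation}\label{eq:nlbound}
 \|\ve(t)\|\le Ke^{-\gamma(t-s)/2}\|\ve(s)\|\qquad\text{whenever}\qquad
 \|\ve(s)\|<\rho:=\min\Bigl(\frac\varepsilon K,\frac\gamma{2K^2\kappa}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Assumption (a2) gives \eqref{eq:bounds} with $c=\max(p_2,1/p_1)$. By Step 2 of the
proof of Theorem~\ref{thm:main}, the transition matrix of $\mA-\mL\mC$ therefore has norm
at most $Ke^{-\gamma(t-s)}$ for some $K\ge1$ and $\gamma>0$. Let $\|\ve(s)\|<\rho$. As long
as $\|\ve\|\le K\rho$ on $[s,t]$, assumption (a3) gives
$K\|\veta\|\le\frac\gamma2\|\ve\|$ there, and variation of constants yields
\[
 e^{\gamma(t-s)}\|\ve(t)\|\le K\|\ve(s)\|+\frac\gamma2\int_s^te^{\gamma(r-s)}\|\ve(r)\|\dd r .
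\]
Gronwall's inequality turns this into the estimate in \eqref{eq:nlbound}. In particular,
$\|\ve(t)\|<K\rho$. The level $K\rho$ is thus never reached, and the estimate holds for
all $t\ge s$.
\end{proof}

\begin{remark}
The lower bound in (a2) is automatic by Remark~\ref{rem:use}. Given (a1) and
$k\ge j^\star$, the upper bound holds if the linearization $(\mA,\mC)$ is detectable, by
Corollary~\ref{cor:iff}. The constants $K$, $\gamma$ and $\rho$ depend only on $n$, on
the bounds of $\mA$ and $\mC$, and on $g_1,p_1,p_2,\mu,\nu,\kappa,\varepsilon$. They can
hence be chosen the same for all observer trajectories that share these data.
\end{remark}

\section{Conclusions and Outlook}\label{sec:concl}

For linear systems with bounded coefficients, the detectability theorem of
\cite{TSSHP} follows from the identities \eqref{eq:ham} and the inequality
\eqref{eq:obs}. Since this inequality is equivalent to detectability for
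$k\ge j^\star$, the reduced gain stabilizes the error uniformly and exponentially
whenever any bounded gain does. In the nonlinear case, the assumptions refer to the
estimated trajectory, as they do in \cite{TSSHP}. Finding conditions that involve only
the true trajectory is a natural next step and is not attempted here.

\begin{thebibliography}{99}\small

\bibitem{AM} B.~D.~O. Anderson and J.~B. Moore, \emph{Detectability and stabilizability
of time-varying discrete-time linear systems}, SIAM J. Control Optim., 19 (1981),
pp.~20--32.

\bibitem{BDM} A.~N. Bishop and P. Del Moral, \emph{On the stability of Kalman--Bucy
diffusion processes}, SIAM J. Control Optim., 55 (2017), pp.~4015--4047; updated version
arXiv:1610.04686.

\bibitem{Bucy67} R.~S. Bucy, \emph{Global theory of the Riccati equation}, J. Comput.
System Sci., 1 (1967), pp.~349--361.

\bibitem{Bucy72} R.~S. Bucy, \emph{The Riccati equation and its bounds}, J. Comput.
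System Sci., 6 (1972), pp.~343--353.

\bibitem{Datko} R. Datko, \emph{Uniform asymptotic stability of evolutionary processes
in a Banach space}, SIAM J. Math. Anal., 3 (1972), pp.~428--445.

\bibitem{EKPZ} C. Esteve, H. Kouhkouh, D. Pighin, and E. Zuazua, \emph{The turnpike
property and the long-time behavior of the Hamilton--Jacobi--Bellman equation for
finite-dimensional LQ control problems}, arXiv:2006.10430.

\bibitem{FZ} J. Frank and S. Zhuk, \emph{A detectability criterion and data assimilation
for nonlinear differential equations}, Nonlinearity, 31 (2018), pp.~5235--5257.

\bibitem{KB} R.~E. Kalman and R.~S. Bucy, \emph{New results in linear filtering and
prediction theory}, J. Basic Eng., 83 (1961), pp.~95--108.

\bibitem{PRV} M. Pengov, E. Richard, and J.-C. Vivalda, \emph{On the boundedness of the
solutions of the continuous Riccati equation}, J. Inequal. Appl., 6 (2001), pp.~641--649.

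\bibitem{PZ} A. Porretta and E. Zuazua, \emph{Long time versus steady state optimal
control}, SIAM J. Control Optim., 51 (2013), pp.~4242--4273.

\bibitem{RPK} R. Ravi, A.~M. Pascoal, and P.~P. Khargonekar, \emph{Normalized coprime
factorizations for linear time-varying systems}, Systems Control Lett., 18 (1992),
pp.~455--465.

\bibitem{RQM} J.~B. Rawlings, T. Quah, and M.~A. M\"uller, \emph{On asymptotic stability
of the time-varying Kalman filter for unstabilizable linear systems: an optimization
perspective}, arXiv:2609.18925, 2026.

\bibitem{TSSH} M. Tranninger, R. Seeber, M. Steinberger, and M. Horn, \emph{Uniform
detectability of linear time varying systems with exponential dichotomy},
arXiv:2004.10533, 2020.

\bibitem{TSSHP} M. Tranninger, R. Seeber, M. Steinberger, M. Horn, and C. P\"otzsche,
\emph{Detectability conditions and state estimation for linear time-varying and nonlinear
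systems}, SIAM J. Control Optim., 60 (2022); numbering as in arXiv:2106.13461.

\bibitem{TSZSH} M. Tranninger, R. Seeber, S. Zhuk, M. Steinberger, and M. Horn,
\emph{Detectability analysis and observer design for linear time varying systems}, IEEE
Control Syst. Lett., 4 (2020), pp.~331--336.

\bibitem{TP} A. Trevisan and L. Palatella, \emph{On the Kalman filter error covariance
collapse into the unstable subspace}, Nonlinear Process. Geophys., 18 (2011),
pp.~243--250.

\bibitem{Zhou} B. Zhou, \emph{On asymptotic stability of linear time-varying systems},
Automatica, 68 (2016), pp.~266--276.

\end{thebibliography}
\end{document}
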